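# Density estimation on the rotation group from the fluctuations of pole figures and its application to the ghost problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean diffraction pole figures of a polycrystal do not depend on the odd part of its orientation density function (ODF). This is the ghost effect. We show that the missing part can be recovered from the fluctuations of the pole figures around their means. Our model is a single specimen of $N$ independently oriented grains. Finitely many pole figures are measured with angular resolution $\delta\to0$, in white noise of size $\sigma$ relative to the grain fluctuations, and the ODF lies in a Sobolev ball of order $s>3/2$. Suppose, for example, that the grains have equal volume, that $\sigma\ge1$ and that $\delta^{-3}\le N\le\delta^{-2s}$, so that the signal of each grain is far below the noise. Then the entire ODF can be estimated uniformly consistently if and only if $\delta\sigma^4\to0$ and an explicit operator, built from finitely many translations, is injective. Three suitable pole figures give injectivity for every crystal symmetry. For nine of the eleven Laue classes, two suitable pole figures give the minimax rate $(\delta\sigma^4)^{2s/(2s+3)}$. If also $\sigma\to\infty$, we find the exact asymptotic minimax risk for a class of designs that includes the single pole figure $\{111\}$ under full cubic symmetry. Such a measurement is worth an explicit number $N_*\asymp\delta^{-1}\sigma^{-4}$ of individual orientation measurements.

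*AMS subject classifications:* 62G07, 62C20, 44A12

*Keywords:* Minimax risk, Rotation group, Pole figure inversion, Ghost effect, Crystallographic texture analysis

## 1. Introduction

The orientation density function (ODF) of a polycrystal is a probability density $f$ on $G=\mathrm{SO}(3)$. It is right invariant under a finite group $\Gamma$, the rotations in the Laue group of the crystal. One way to measure it is to record the orientations $X_1,\dots,X_N$ of individual grains. Hielscher [10] treated these as a random sample from $f$ and determined how large $N$ has to be for a kernel estimator to reach a prescribed accuracy.

The other way is X-ray or neutron diffraction. For a crystal axis $h\in\mathbb P=\mathbb S^2/\pm$ it gives the *pole figure* $R_hf$, the density of $X_1h$ on $\mathbb P$. Diffraction does not distinguish $h$ from $-h$, and therefore $R_h$ annihilates all harmonics of odd degree. Even the collection of all pole figures does not determine $f$. This is the *ghost effect* of Matthies [15]. The odd part is usually supplied by prior assumptions [11,16], or sought in additional effects such as anomalous scattering [8].

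The ghost effect, however, concerns only the mean of a diffraction measurement. In this paper we apply the sampling model of [10] to diffraction and ask how many individual orientations such a measurement is worth.

We endow $G$ and $\mathbb P$ with their invariant probability measures and write $d$ for the angle between axes. A *design* is a finite $\Gamma$-invariant set $H\subset\mathbb P$ of $m\ge2$ axes. Each of its $\Gamma$-orbits $H_1,\dots,H_p$ gives one pole figure. The instrument has a known point spread function $\varphi(r,r')$, which depends only on $d(r,r')$, vanishes for $d(r,r')>\delta$, has integral one in each variable and satisfies $0\le\varphi\le C_\varphi\delta^{-2}$. We observe $Y=(Y_1,\dots,Y_p)$, where

$$Y_a=\sum_{i=1}^Nv_i\sum_{h\in H_a}\varphi(\cdot,X_ih)+\sigma\xi_a,\qquad\sum_{i=1}^Nv_i^2=1.\tag{1}$$

Here the $X_i$ have density $f$, the $\xi_a$ are standard Gaussian white noises on $\mathbb P$, and all of them are independent. The nonrandom weights $v_i$ are the grain volumes; we allow them to have either sign. Their normalization fixes the unit of intensity, so that $\sigma>0$ measures the detector noise relative to the grain fluctuations.

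Let $s>3/2$, $S>0$, and let $\mathcal F$ be the class of ODFs with Sobolev seminorm $\|f\|_{2,s}\le S$, cf. Appendix A.1. We study the minimax risk

$$\mathcal R=\inf_{\mathcal E}\sup_{f\in\mathcal F}\mathbb E\|\mathcal E(Y)-f\|_2^2,\tag{2}$$

where the infimum is over all estimators. The quantity

$$\tau=\max_i\frac{v_i^2}{\sigma^2\delta^2}$$

is of the order of the squared signal-to-noise ratio of the largest grain. We are mainly interested in $\tau\le1$, where the reflections of single grains do not stand out and grain indexing as in [14] is not available. Our upper bounds assume

$$\Big|\sum_{i=1}^Nv_i\Big|\le\delta^{-s}.\tag{3}$$

This holds whenever $N\le\delta^{-2s}$. It holds for every $N$ if one takes the difference of two exposures of equal volume, see Section 3.2.

Correlations of scattered intensities were introduced by Kam [13] to determine the structure of uniformly oriented particles from many exposures. The influence of texture on such correlations was studied in [7]. In orbit recovery and cryo-electron microscopy, a bandlimited rotation distribution can be identified from the first two moments of many single-particle observations [5,18], and moments remain informative when particles cannot be detected [4]. Pole figures also form a broken sample in the sense of [1], because it is not recorded which reflections come from the same grain. For broken samples, the threshold for detecting a known dependence was found in [1,12], and density estimation from many batches is treated in [6]. We have one exposure, which superimposes all grains, and an unknown density in a nonparametric class. We are not aware of earlier consistency or minimax results for this problem.

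Our approach rests on a simple observation. A grain with orientation $x$ contributes to the intensities at $xh$ and at $xh'$ simultaneously. Hence the covariance of these two intensities counts the grains that hit both places. For $h\ne h'$ in $H$ it is approximately a multiple of

$$B_{hh'}f(x)=\sum_{t\in T_{hh'}}f(xt),\qquad T_{hh'}=\{t\in G:\ t^{-1}h\in\Gamma h,\ t^{-1}h'\in\Gamma h'\}.\tag{4}$$

The set $T_{hh'}$ is finite and contains $\Gamma$. Consider $B=(B_{hh'})_{h\ne h'}$ as an operator on $L^2(G/\Gamma)$. We call the design

- *determining*, if $B$ is injective;
- *stable*, if $B$ is bounded from below;
- *rigid*, if $T_{hh'}=\Gamma$ for all $h\ne h'$.

Each of these properties implies the preceding one.

Our results, all under (3) and for small $\delta$, are the following. In Theorem 6 we show for $\sigma\ge1$ and $\tau\le\delta$ that $\mathcal R\to0$ if and only if the design is determining and $\delta\sigma^4\to0$. In Theorem 7 we show for stable designs, $\sigma\ge1$ and $\tau\le1$ that

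$$\mathcal R\asymp\min\{1,\delta\sigma^4\}^{\frac{2s}{2s+3}}.\tag{5}$$

To describe the exact asymptotics, put

$$\mathcal R_0(M)=\frac{2s+3}3\,S^2L(M)^{-2s},\qquad L(M)=\Big(\frac{(s+3)(2s+3)}{4s}|\Gamma|S^2M\Big)^{\frac1{2s+3}}.\tag{6}$$

This is the asymptotic minimax risk for $M$ individually measured orientations. For trivial $\Gamma$ it is the expression in [10, Theorem 5]. In Theorem 8 we prove for rigid designs, as $\sigma\to\infty$, $\tau\to0$ and $\delta\sigma^4\to0$, that $\mathcal R/\mathcal R_0(N_*)\to1$, where

$$N_*=\frac1{2\sigma^4}\sum_{\ell\text{ even}}(2\ell+1)\hat\varphi(\ell)^4\sum_{a,a'=1}^p\Bigg(\sum_{\substack{h\in H_a,\ h'\in H_{a'}\\h\ne h'}}P_\ell(h\cdot h')\Bigg)^2.\tag{7}$$

Here $P_\ell$ are the Legendre polynomials and $\hat\varphi(\ell)$ are the Legendre coefficients of $\varphi$. In Theorem 9 we construct determining designs for all Laue classes and stable designs for nine of them, and we show that several standard designs are rigid.

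Throughout, $s$ and $S$ are assumed to be known. Appendix A collects the harmonic analysis that we need, and Appendix B contains two proofs postponed from Section 2.

## 2. Lower and upper bounds for the minimax risk

Unless stated otherwise, constants $C$ depend only on $\Gamma,H,s,S,C_\varphi$ and on the filter parameter $b$ introduced below. We always assume that $\delta$ is smaller than a constant of this kind.

### 2.1. Basic properties of the correlation function

Let $\mathcal H=L^2(\mathbb P)^p$. For $h\in H_a$ and $x\in G$ let $\varphi_h(x)\in\mathcal H$ have $a$-th component $\varphi(\cdot,xh)$ and all other components zero. With $\Phi(x)=\sum_{h\in H}\varphi_h(x)$ the model (1) reads

$$Y=\sum_iv_i\Phi(X_i)+\sigma\xi.$$

Writing $\kappa_0=\varphi*\varphi\ge0$, we have

$$\langle\varphi_h(x),\varphi_k(y)\rangle=\kappa_0(xh,yk)\,1_{\{k\in\Gamma h\}}.\tag{8}$$

For a zonal kernel $\kappa$ on $\mathbb P$, cf. Appendix A.2, and $h\ne h'$ in $H$ we define

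$$w^\kappa_{hh'}(z)=\sum_{k\in\Gamma h}\sum_{k'\in\Gamma h'}\kappa(h,zk)\kappa(h',zk'),\qquad c^\kappa_{hh'}=\frac1{\nu_{hh'}}\sum_{\ell\text{ even}}(2\ell+1)\hat\kappa(\ell)^2P_\ell(h\cdot h')^2.$$

Here $\nu_{hh'}$ is the number of rotations that fix both axes. It equals $4$ if the axes are orthogonal and $2$ otherwise. We put $W=\sum_{h\ne h'}w^{\kappa_0}_{hh'}\ge0$, the sum being over ordered pairs. The terms with $k=k'$ vanish for small $\delta$. Hence (A.5) and Lemmas 10 and 11 give

$$J:=\int_GW(z)\,dz=\sum_{h\ne h'}|T_{hh'}|\,c^{\kappa_0}_{hh'}=2\sigma^4N_*\asymp\delta^{-1}.\tag{9}$$

As in difference-based variance estimation [20], we remove the unknown mean of $Y$ with a high-pass filter. For $b\ge1$ let $\beta$ be the operator that averages over discs of radius $b\delta$ in $\mathbb P$, and let

$$\Lambda=(I-\beta^2)^{\lceil s/2\rceil},\qquad\kappa_1=\Lambda\kappa_0.$$

On $\mathcal H$ the filter acts componentwise. We take $b$ so large that $c^{\kappa_1}_{hh'}\asymp\delta^{-1}$, which is possible by Lemma 11.

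Let $\mathcal P$ be a symmetric set of ordered pairs of distinct axes in $H$. Its *correlation function* is

$$Z_{\mathcal P}(x)=\sum_{(h,h')\in\mathcal P}\langle Y,\Lambda\varphi_h(x)\rangle\,\langle Y,\Lambda\varphi_{h'}(x)\rangle,\qquad x\in G.$$

It takes the place of the empirical measure in kernel density estimation.

**Lemma 1.** *Assume (3). For $f\in\mathcal F$ and $e\in L^2(G)$ with $\|e\|_2=1$ we have*

$$\Big\|\mathbb EZ_{\mathcal P}-\sum_{(h,h')\in\mathcal P}c^{\kappa_1}_{hh'}B_{hh'}f\Big\|_2\le C\delta^{-1/2},\tag{10}$$

$$\big(\operatorname{Var}\langle Z_{\mathcal P},e\rangle\big)^{1/2}\le\sqrt{2J}\,\sigma^2+C\delta^{-1/2}(1+\sigma)+C\delta^{-1}\Big(\sum_iv_i^4\Big)^{1/2}.\tag{11}$$

**Proof.** The proof is given in Appendix B. □

### 2.2. Estimators and rates of convergence

Our first upper bound needs no condition on $\sigma$ or $\tau$.

**Theorem 2.** *Assume (3) and define $n$ by $n^{-1}=\delta(1+\sigma)^4+\sum_iv_i^4$. If the design is determining, then $\mathcal R\to0$ as $n\to\infty$. If it is stable, then $\mathcal R\le Cn^{-2s/(2s+3)}$.*

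**Proof.** The constant estimator $1$ shows that $\mathcal R\le S^2$, so we may assume $n\ge1$. Put $L=\lceil n^{1/(2s+3)}\rceil$. For $\mathcal P=\{(h,h'),(h',h)\}$ let $z^*_{hh'}$ be the projection of $Z_{\mathcal P}/(2c^{\kappa_1}_{hh'})$ onto the harmonics of degree at most $L$.

By (11), each of its $O(L^3)$ Fourier coefficients has variance at most $C/n$. Moreover, $\|B_{hh'}f\|_{2,s}\le|T_{hh'}|S$ and $\delta\le1/n$. Together with (10) this yields

$$\mathbb E\|z^*_{hh'}-B_{hh'}f\|_2^2\le C(L^3/n+L^{-2s}+\delta)\le Cn^{-\frac{2s}{2s+3}}.$$

Define $f^*\in\mathcal F$ by requiring that $Bf^*$ be the metric projection of $(z^*_{hh'})_{h\neq h'}$ onto the compact convex set $B\mathcal F$. This projection is nonexpansive, so that

$$\mathbb E\|Bf^*-Bf\|^2\le Cn^{-\frac{2s}{2s+3}}.$$

This proves the claim for stable designs. If $B$ is merely injective, compactness of $\mathcal F$ gives for every $\varepsilon>0$ a constant $C_\varepsilon$ with $\|g-f\|_2^2\le\varepsilon+C_\varepsilon\|Bg-Bf\|^2$ for all $f,g\in\mathcal F$. The first claim follows. □

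For rigid designs no inversion is needed. Let $Z$ be the correlation function of the set of all pairs, and let $J_1=|\Gamma|\sum_{h\ne h'}c^{\kappa_1}_{hh'}$. We consider the kernel estimator

$$f^*_\psi=J_1^{-1}\,Z*\psi,\qquad\hat\psi(\ell)=\big(1-(\ell/L)^s\big)_+,\qquad L=L(N_*).\tag{12}$$

The coefficients of the zonal function $\psi$ are Pinsker's weights [17]. Asymptotically, $\psi$ is the Jackson type kernel of [10].

**Theorem 3.** *Let the design be rigid. Assume (3), $\tau\le1$, $\sigma\to\infty$ and $\delta\sigma^4\to0$. If $b\to\infty$ sufficiently slowly, then*

$$\sup_{f\in\mathcal F}\mathbb E\|f^*_\psi-f\|_2^2\le(1+o(1))\,\mathcal R_0(N_*).$$

**Proof.** We first keep $b$ fixed. By (9) we have $N_*\to\infty$ and $\delta=O(1/N_*)=o(L^{-2s})$. Rigidity gives $B_{hh'}f=|\Gamma|f$, so (10) implies

$$\|\mathbb Ef^*_\psi-f\|_2\le\|f*\psi-f\|_2+C\delta^{1/2}\le(1+o(1))SL^{-s}.$$

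Since $\sum_iv_i^4\le\tau\sigma^2\delta^2$, the right hand side of (11) is $(1+o(1))\sqrt{2J}\sigma^2$. Hence every Fourier coefficient of $Z/J_1$ has variance at most $(1+o(1))(J/J_1)^2/N_*$.

The identity $\varphi_h(x\gamma)=\varphi_{\gamma h}(x)$, $\gamma\in\Gamma$, shows that $Z\in L^2(G/\Gamma)$. Thus only $D_\ell$ coefficients of degree $\ell$ contribute, with $D_\ell$ as in (A.3). By (6),

$$\frac1{N_*}\sum_\ell D_\ell\hat\psi(\ell)^2\sim\frac{4L^3}{|\Gamma|N_*}\int_0^1t^2(1-t^s)^2\,dt=\frac{2s}3S^2L^{-2s}.$$

Adding squared bias and variance bounds the risk by $(1+o(1))(J/J_1)^2\mathcal R_0(N_*)$. By Lemma 11 we have $1\ge J_1/J\ge1-C_0/b$, with $C_0$ independent of $b$. A diagonal argument completes the proof. □

### 2.3. General lower bounds

We call $g\in L^2(G/\Gamma)$ *invisible* if $R_hg=0$ for all $h\in H$. This means that $g$ is orthogonal to every function of the form $x\mapsto u(xh)$ with $u\in L^2(\mathbb P)$ and $h\in H$. Every function in $L^2(G/\Gamma)$ composed of harmonics of odd degree is invisible.

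Let $f-1$ and $g$ be bounded and invisible, with $\|f-1\|_\infty\le\frac12$. We denote by $I(f,g)$ the Fisher information of $Y$ at $\theta=0$ in the family of ODFs $f+\theta g$. This family is regular: by the Cameron–Martin formula, the density of $Y$ with respect to the law of $\sigma\xi$ is positive and is a polynomial in $\theta$ with integrable coefficients.

The following lemma shows that the covariances carry essentially all the information about invisible functions when the noise is large. Its proof uses no Gaussian approximation of the sum over the grains.

**Lemma 4.** *Let $f,g$ be as above and $q=mC_\varphi\tau$. Then*

$$I(f,g)\le\frac{e^{q/2}}{2\sigma^4}\Big(\iint g(x)g(y)W(x^{-1}y)\,dx\,dy+(e^q-1)J\|g\|_2^2\Big)\le e^{3q/2}N_*\|g\|_2^2.\tag{13}$$

**Proof.** The score of $Y$ is $\sum_i\mathbb E[(g/f)(X_i)\mid Y]$. Let $Y^{(i)}=v_i\Phi(X_i)+\sigma\xi$ be the signal of one grain together with all of the noise. The observation $Y$ is a function of $Y^{(i)}$ and $(X_j)_{j\ne i}$, and the latter variables are independent of $(X_i,\xi)$. By the inequalities of Minkowski and Jensen,

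$$I(f,g)^{1/2}\le\sum_iI_i^{1/2},\qquad I_i=\mathbb E\Big(\mathbb E\big[(g/f)(X_i)\mid Y^{(i)}\big]^2\Big).\tag{14}$$

We estimate $I_i$ by a centering argument that is familiar from Gaussian mixtures, cf. [2]. Put $\epsilon=v_i/\sigma$ and $\mu=\mathbb E\Phi(X_1)$. By (8),

$$\epsilon^2\|\Phi(x)\|^2=\epsilon^2m\,\kappa_0(h,h)\le q.$$

Let $Q$ be the law of $v_i\mu+\sigma\xi$. Given $X_i=x$, the density of $Y^{(i)}$ with respect to $Q$, evaluated at $v_i\mu+\sigma\xi$, is

$$\mathcal L_x=\exp\Big(\epsilon\langle\xi,\Phi(x)-\mu\rangle-\frac{\epsilon^2}2\|\Phi(x)-\mu\|^2\Big).$$

Jensen's inequality gives $\int f(x)\mathcal L_x\,dx\ge e^{-q/2}$. Therefore

$$I_i=\mathbb E_Q\frac{\big(\int g(x)\mathcal L_x\,dx\big)^2}{\int f(x)\mathcal L_x\,dx}\le e^{q/2}\iint g(x)g(y)\,e^{\epsilon^2\langle\Phi(x)-\mu,\Phi(y)-\mu\rangle}\,dx\,dy.$$

Since $f-1$ is invisible, the components of $\mu$ are the constants $|H_a|$. Hence $\langle\Phi(x),\mu\rangle=\|\mu\|^2$ for all $x$. The double integral is nonnegative, so we may drop the resulting factor $e^{-\epsilon^2\|\mu\|^2}$. We obtain

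$$I_i\le e^{q/2}\iint g(x)g(y)\,e^{\sum_ht_h}\,dx\,dy,\qquad t_h=\epsilon^2\sum_{k\in\Gamma h}\kappa_0(xh,yk).$$

Here $t_h\ge0$ and $\sum_ht_h=\epsilon^2\langle\Phi(x),\Phi(y)\rangle\le q$.

For fixed $y$, every function of a single $t_h$ is a function of $xh$, and is therefore orthogonal to $g$. Thus we may replace $e^{\sum_ht_h}$ by

$$\Delta=e^{\sum_ht_h}-1-\sum_h(e^{t_h}-1).$$

This is the sum of those monomials of the exponential series that contain at least two different variables. Put

$$\Delta_2=\frac12\sum_{h\ne h'}t_ht_{h'}=\frac{\epsilon^4}2W(x^{-1}y).$$

A comparison of coefficients shows that $\Delta_2\le\Delta\le\Delta_2e^{\sum_ht_h}$. Hence $0\le\Delta-\Delta_2\le(e^q-1)\Delta_2$. By Young's inequality,

$$\iint|g(x)g(y)|\,W(x^{-1}y)\,dx\,dy\le J\|g\|_2^2.\tag{15}$$

It follows that $I_i$ is at most $v_i^4$ times the middle term of (13). Since $\sum_iv_i^2=1$, the first inequality in (13) follows from (14). The second follows from (15) and (9). □

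Invisible functions fill asymptotically all of each harmonic subspace of $L^2(G/\Gamma)$. They therefore suffice for a sharp lower bound.

**Lemma 5.** *Let $0<\eta\le\frac12$. Suppose that $I(f,g)\le M\|g\|_2^2$ whenever $f-1$ and $g$ are bounded and invisible and $\|f-1\|_\infty\le\eta$. Then $\mathcal R\ge(1-o(1))\mathcal R_0(M)$ as $M\to\infty$, where the $o(1)$ depends only on $M,\eta,s,S,\Gamma,H$.*

**Proof.** The proof is given in Appendix B. □

We can now prove our main results.

**Theorem 6.** *Let $\delta\to0$, and assume (3), $\sigma\ge1$ and $\tau\le\delta$. Then $\mathcal R\to0$ if and only if the design is determining and $\delta\sigma^4\to0$.*

**Proof.** We begin with two estimates that use only $\sigma\ge1$ and $\tau\le1$. First, $\sum_iv_i^4\le\sigma^2\delta^2$, so the number $n$ of Theorem 2 satisfies

$$n^{-1}\le17\,\delta\sigma^4.\tag{16}$$

Second, we apply Lemmas 4 and 5 with $M=\max\{M_0,e^{3q/2}N_*\}$, where $M_0$ is a large constant. By (9) this gives, for every design,

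$$\mathcal R\ge C^{-1}\min\{1,\delta\sigma^4\}^{\frac{2s}{2s+3}}.\tag{17}$$

Theorem 2 and (16) show that the two conditions are sufficient, and (17) shows that $\delta\sigma^4\to0$ is necessary.

Now suppose that the design is not determining. The operators $B_{hh'}$ preserve the harmonic subspaces, so there is a nonzero $g\in L^2(G/\Gamma)$ of a single degree with $Bg=0$. For $t\in T_{hh'}$ we have $R_h[g(\cdot\,t)]=R_{t^{-1}h}g=R_hg$. Thus

$$|T_{hh'}|R_hg=R_hB_{hh'}g=0,$$

and $g$ is invisible. By Lemma 10 the double integral in (13) vanishes. Hence, for $\theta$ in a small fixed interval around $0$, we have $1+\theta g\in\mathcal F$ and

$$I(1+\theta g,g)\le C\tau\delta^{-1}\|g\|_2^2\le C\|g\|_2^2.$$

The van Trees inequality (B.4), with a fixed prior on this interval, bounds $\mathcal R$ away from zero. □

**Theorem 7.** *Let the design be stable, and assume (3), $\sigma\ge1$ and $\tau\le1$. Then (5) holds.*

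**Proof.** The lower bound is (17). The upper bound follows from Theorem 2, (16) and $\mathcal R\le S^2$. □

**Theorem 8.** *Let the design be rigid. Assume (3), $\sigma\to\infty$, $\tau\to0$ and $\delta\sigma^4\to0$. Then*

$$\lim\frac{\mathcal R}{\mathcal R_0(N_*)}=1,$$

*and the estimator (12), with $b\to\infty$ sufficiently slowly, is asymptotically minimax.*

**Proof.** The upper bound is Theorem 3. For the lower bound we apply Lemmas 4 and 5 with $M=e^{3q/2}N_*=(1+o(1))N_*$. □

The same arguments confirm the meaning of $\mathcal R_0$ stated in the introduction. The proof of Lemma 5 applies to the direct observation of $X_1,\dots,X_N$, with $M=N/(1-\eta)$. Conversely, the squares of an orthonormal basis of the degree $\ell$ part of $L^2(G/\Gamma)$ sum to the constant $D_\ell$, by left invariance. So the empirical coefficients of degree $\ell$ have total variance at most $D_\ell/N$, and the computation in Theorem 3 gives the risk $(1+o(1))\mathcal R_0(N)$.

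## 3. Application to crystallographic texture analysis

### 3.1. Choice of the pole figures

Diffraction gives access only to *lattice axes*, i.e., to the directions of the reciprocal lattice. This is a $\Gamma$-invariant lattice in $\mathbb R^3$, and its directions are dense in $\mathbb P$. The groups $\Gamma$ of the eleven Laue classes all contain a half-turn, except for the trivial group and the cyclic group of order three.

**Theorem 9.**

1. *The following designs are rigid: $\{111\}$, $\{100\}$ and their union for the Laue class $m\bar3m$; $\{10\bar10\}$ for $6/mmm$; $\{100\}$ for $4/mmm$; and $\{100\}\cup\{010\}$ for $mmm$.*
2. *If $\Gamma$ contains a half-turn, there is a stable design consisting of two orbits of lattice axes.*
3. *For every Laue class there is a determining design consisting of three orbits of lattice axes. If $\Gamma$ is trivial, no design with two orbits is determining.*

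**Proof.** 1. The cardinality of $T_{hh'}$ is $\nu_{hh'}$ times the number of pairs $(k,k')\in\Gamma h\times\Gamma h'$ with $d(k,k')=d(h,h')$. In the cubic case this gives $2\cdot12$ for two axes in $\{111\}$, $4\cdot6$ for two axes in $\{100\}$, and $2\cdot12$ for a mixed pair. In the other three cases it gives $2\cdot6$, $4\cdot2$ and $4\cdot1$. Each of these numbers equals $|\Gamma|$, and $T_{hh'}\supset\Gamma$.

For the remaining statements, call $(h,h')$ *generic* if $h\notin\Gamma h'$, $h\cdot h'\ne0$, and $d(h,k')\ne d(h,h')$ for all $k'\in\Gamma h'\setminus\{h'\}$. The generic pairs contain an open dense subset of $\mathbb P\times\mathbb P$. Let $\rho_{hh'}$ be the half-turn about $h\times h'$. We claim that for generic pairs

$$T_{hh'}=\Gamma\cup\rho_{hh'}\Gamma.\tag{18}$$

Indeed, let $t\in T_{hh'}$ and $t^{-1}h=\gamma h$. Then $t\gamma$ fixes $h$. The axis $(t\gamma)^{-1}h'$ lies in $\Gamma h'$ and makes the same angle with $h$ as $h'$ does, so it equals $h'$. Thus $t\gamma\in\{1,\rho_{hh'}\}$. The converse inclusion is clear.

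2. Let $\rho\in\Gamma$ be a half-turn and $E$ the plane orthogonal to its axis. The vectors $l-\rho l$, with $l$ in the lattice, span $E$. So $E$ contains infinitely many lattice axes, and we fix one of them, $h'$.

If $k'\in\Gamma h'\setminus\{h'\}$, the projection of the unit vector $k'$ onto $E$ differs from $\pm h'$. Hence $|h\cdot k'|=|h\cdot h'|$ for at most two axes $h$ in $E$. We can therefore choose a lattice axis $h$ in $E$ such that $(h,h')$ is generic. Then $\rho_{hh'}=\rho$, and (18) gives $B_{hh'}g=|\Gamma|g$. So $\Gamma h\cup\Gamma h'$ is stable.

3. Choose pairwise generic lattice axes $h_1,h_2,h_3$ that form a spherical triangle whose angles at $h_1$ and $h_2$ lie in $(0,\pi/6)$. Write $\rho_{ij}=\rho_{h_ih_j}$ and suppose that $Bg=0$. By (18) we have $g(\cdot\,\rho_{ij})=-g$ for all three pairs. Hence $g$ is right invariant under $\rho_{12}\rho_{13}$ and $\rho_{12}\rho_{23}$. These are rotations about $h_1$ and $h_2$ by angles in $(0,\pi/3)$.

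No proper closed subgroup of $G$ contains both. Indeed, in a subgroup of a conjugate of $\mathrm O(2)$ all rotations other than half-turns have a common axis, and the three polyhedral groups contain no nontrivial rotation by less than $2\pi/5$. So $g$ is constant, and thus $g=0$.

Finally, let $\Gamma$ be trivial and $H=\{h,h'\}$. Then $T_{hh'}$ is a group containing $\rho_{hh'}$, and $B$ annihilates every $g$ with $g(\cdot\,\rho_{hh'})=-g$. □

### 3.2. The number of orientations a pole figure is worth

For the single cubic pole figure $\{111\}$, formula (7) becomes

$$N_*=\frac{72}{\sigma^4}\sum_{\ell\text{ even}}(2\ell+1)\,P_\ell(1/3)^2\,\hat\varphi(\ell)^4.$$

Under the assumptions of Theorem 8, this one pole figure determines the whole ODF with the same asymptotic minimax risk as $N_*$ individual orientations. The assumptions hold, for instance, for $N=\lfloor\delta^{-3}\rfloor$ equal grains and $\sigma=\delta^{-1/8}$. In this example the grain fluctuations are much smaller than the detector noise. Note that $N_*$ grows only like $\delta^{-1}$, so the method calls for high angular resolution.

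For equal volumes we have $\tau=(N\sigma^2\delta^2)^{-1}$, and the noise level of the normalized pole figures $Y/\sqrt N$ is $\sigma_0=\sigma/\sqrt N$. In the range of Theorem 7, the risk is therefore governed by $\delta N^2\sigma_0^4$. For a given instrument it increases with the number of grains, and it stays bounded away from zero once $N\gtrsim\sigma_0^{-2}\delta^{-1/2}$. This is how the classical ghost effect reappears for very fine powders.

The upper limit on $N$ can be removed by measuring two disjoint parts of the specimen with equal total volume. After rescaling, the difference of the two measurements has the form (1) with $\sum_iv_i=0$. Then (3) holds for every $N$, and Theorems 2 and 3 apply.

The estimator (12) does not use the individual volumes. For a given bandwidth it can also be made independent of the unit of intensity, by dividing it by its integral. By Lemma 1 with $e=1$, this integral is $1+O_P(N_*^{-1/2})$ in the setting of Theorem 3. So the change is of smaller order, in probability, than $\mathcal R_0(N_*)^{1/2}$.

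Our results have the following limits. The model assumes independent orientations, complete pole figures to which the same grains contribute in every direction, and white Gaussian noise. The exact constant is proved only for rigid designs and $\sigma\to\infty$. For $\tau\to\infty$ or $\sigma\to0$, Theorem 2 remains valid, but we do not claim that it is sharp. For the two Laue classes without a half-turn we have proved consistency, but not that the rate (5) is attained.

## Appendix A. Harmonic analysis on the rotation group and the projective plane

### A.1. Harmonic subspaces

All functions are real valued. We recall the following facts, cf. [10, Appendix A]. The space $L^2(G)$ is the orthogonal sum of subspaces $\mathrm{Harm}_\ell$ of dimension $(2\ell+1)^2$, which are invariant under left and right translations. Let $g_\ell$ be the component of $g$ in $\mathrm{Harm}_\ell$. Convolution with a zonal function $\psi$ multiplies $g_\ell$ by $\hat\psi(\ell)$. The Sobolev seminorm is given by

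$$\|g\|_{2,s}^2=\sum_{\ell\ge1}\ell^s(\ell+1)^s\|g_\ell\|_2^2,\qquad\text{and we have}\qquad\|g_\ell\|_\infty\le(2\ell+1)\|g_\ell\|_2.\tag{A.1}$$

The class $\mathcal F$ is convex and compact in $L^2(G)$. Since $s>3/2$, it is uniformly bounded by (A.1).

Let $\omega(z)$ be the rotation angle of $z$. Right translation by $z$ acts on $\mathrm{Harm}_\ell$ with eigenvalues $e^{ik\omega(z)}$, $|k|\le\ell$, each repeated $2\ell+1$ times. Consequently,

$$\|g(\cdot\,z)-g\|_2\le\omega(z)\|g\|_{2,1}.\tag{A.2}$$

Averaging the traces over $\Gamma$ gives

$$D_\ell=\dim\big(\mathrm{Harm}_\ell\cap L^2(G/\Gamma)\big)=\frac{2\ell+1}{|\Gamma|}\sum_{\gamma\in\Gamma}\sum_{|k|\le\ell}e^{ik\omega(\gamma)}=\frac{4\ell^2}{|\Gamma|}+O(\ell).\tag{A.3}$$

The operator $R_h$ is the adjoint of the isometry $u\mapsto u(\cdot\,h)$ from $L^2(\mathbb P)$ into $L^2(G)$. It is a contraction and maps $\mathrm{Harm}_\ell$ into the spherical harmonics of degree $\ell$. On $L^2(G/\Gamma)$ it depends only on the orbit of $h$. Hence the invisible functions of degree $\ell$ form a space of dimension between $D_\ell-p(2\ell+1)$ and $D_\ell$.

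### A.2. Zonal kernels

A kernel $\kappa$ on $\mathbb P$ is *zonal* if $\kappa(r,r')$ depends only on $d(r,r')$. A bounded zonal kernel has the expansion

$$\kappa(r,r')=\sum_{\ell\text{ even}}(2\ell+1)\hat\kappa(\ell)P_\ell(r\cdot r'),$$

and it acts on the spherical harmonics of degree $\ell$ by the factor $\hat\kappa(\ell)$. Suppose that $\kappa\ge0$ has integral one and vanishes for $d>\vartheta$. Then $|P_\ell|\le1$ and $|P_\ell'|\le\ell(\ell+1)/2$ imply

$$|\hat\kappa(\ell)|\le1,\qquad1-\hat\kappa(\ell)\le\ell(\ell+1)\vartheta^2/4.\tag{A.4}$$

For every bounded zonal kernel, the Schur orthogonality relations give

$$\int_G\kappa(h,zk)\kappa(h',zk')\,dz=\sum_{\ell\text{ even}}(2\ell+1)\hat\kappa(\ell)^2P_\ell(h\cdot h')P_\ell(k\cdot k').\tag{A.5}$$

We call a zonal kernel *localized* if $|\kappa|\le C\delta^{-2}$ and $\kappa=0$ for $d>C\delta$. The kernels $\kappa_0$, $\Lambda\kappa_0$ and $\Lambda^2\kappa_0$ are localized, since $\Lambda$ is a fixed polynomial in $\beta$.

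**Lemma 10.** *Let $\kappa$ be localized and $h\ne h'$ in $H$. Then $\|w^\kappa_{hh'}\|_1\le C\delta^{-1}$ and $\int w^\kappa_{hh'}=|T_{hh'}|\,c^\kappa_{hh'}$. For all $g\in L^2(G)$,*

$$\Big\|\int_Gw^\kappa_{hh'}(z)\,g(\cdot\,z)\,dz-c^\kappa_{hh'}B_{hh'}g\Big\|_2\le C\|B_{hh'}g\|_{2,1}.$$

**Proof.** Let $k\in\Gamma h$, $k'\in\Gamma h'$ and $\kappa(h,zk)\kappa(h',zk')\ne0$. Represent the axes by unit vectors with $|h-zk|\le C\delta$ and $|h'-zk'|\le C\delta$. Then $|h\cdot h'-k\cdot k'|\le2C\delta$. These inner products take only finitely many values, so they are equal for small $\delta$.

Hence there is $t\in T_{hh'}$ with $tk=h$ and $tk'=h'$. The rotation $zt^{-1}$ moves each vector of the basis $h,h',h\times h'$ by $O(\delta)$, so that $\omega(zt^{-1})\le C_1\delta$. For small $\delta$, no other element of $T_{hh'}$ is this close to $z$.

Put $w_0(z)=\kappa(h,zh)\kappa(h',zh')1_{\{\omega(z)\le C_1\delta\}}$. We have shown that

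$$\kappa(h,zk)\kappa(h',zk')=\sum_{t:\ tk=h,\ tk'=h'}w_0(zt^{-1}),$$

where the conditions under the sum are now equalities of axes. Taking $(k,k')=(h,h')$ and using (A.5) gives $\int w_0=c^\kappa_{hh'}$. Summing over $(k,k')$ gives

$$w^\kappa_{hh'}(z)=\sum_{t\in T_{hh'}}w_0(zt^{-1}),\qquad\text{so}\qquad\int w^\kappa_{hh'}(z)g(xz)\,dz=\int w_0(z)(B_{hh'}g)(xz)\,dz.$$

Finally, $\|w_0\|_1\le C\delta^{-4}\delta^3$. The assertions now follow from (A.2). □

**Lemma 11.** *We have $\|\Lambda\|\le1$ and $\|\Lambda R_hf\|_2\le(b\delta)^sS$ for $f\in\mathcal F$. Moreover, with a constant $C_0$ independent of $b$,*

$$C_0^{-1}\delta^{-1}\le c^{\kappa_0}_{hh'}\le C_0\delta^{-1},\qquad(1-C_0/b)\,c^{\kappa_0}_{hh'}\le c^{\kappa_1}_{hh'}\le c^{\kappa_0}_{hh'}.$$

**Proof.** The eigenvalues of $\Lambda$ are $\hat\Lambda(\ell)=(1-\hat\beta(\ell)^2)^{\lceil s/2\rceil}\in[0,1]$. By (A.4) they are at most $(\ell(\ell+1))^{s/2}(b\delta)^s$. This proves the first two claims.

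Let $\alpha=d(h,h')\in(0,\pi/2]$. Laplace's formula [19, Theorem 8.21.2] gives

$$(2\ell+1)P_\ell(\cos\alpha)^2=\frac2{\pi\sin\alpha}\big(1+\sin((2\ell+1)\alpha)\big)+O(\ell^{-1}).\tag{A.6}$$

Along even $\ell$, the oscillating term has bounded partial sums if $\alpha<\pi/2$, and it equals one if $\alpha=\pi/2$. By (A.4) we have $\hat\varphi(\ell)\ge\frac12$ for $\ell\le1/\delta$. This gives the lower bound for $c^{\kappa_0}_{hh'}$. The upper bound is contained in Lemma 10.

A disc of radius $b\delta$ has measure $1-\cos b\delta$. By Parseval's identity, $\sum_\ell(2\ell+1)\hat\beta(\ell)^2=(1-\cos b\delta)^{-1}$. Splitting the sum at $\ell=1/(b\delta)$ yields $\sum_\ell\hat\beta(\ell)^2=O(1/(b\delta))$, with an absolute constant. The left hand side of (A.6) is bounded, and $1-\hat\Lambda(\ell)^2\le2\lceil s/2\rceil\hat\beta(\ell)^2$. Hence

$$0\le c^{\kappa_0}_{hh'}-c^{\kappa_1}_{hh'}=O\big(1/(b\delta)\big),$$

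with a constant independent of $b$. □

## Appendix B. Proofs of Section 2

**Proof of Lemma 1.** We have $\langle Z_{\mathcal P},e\rangle=\langle Y,AY\rangle$ with the symmetric trace class operator

$$A=\Lambda A_0\Lambda,\qquad A_0=\sum_{(h,h')\in\mathcal P}\int_Ge(x)\,\varphi_h(x)\otimes\varphi_{h'}(x)\,dx.$$

Since $\Lambda^2\kappa_0$ is localized, $\Lambda\varphi_h(x)$ and $\Lambda\varphi_{h'}(x)$ are orthogonal for $h\ne h'$. The inner products in (8) are nonnegative. Using (15), we obtain

$$\operatorname{tr}A=0,\qquad\|A\|_{\mathrm{HS}}^2\le\|A_0\|_{\mathrm{HS}}^2\le\iint|e(x)e(y)|\,W(x^{-1}y)\,dx\,dy\le J.\tag{B.1}$$

With $w=\sum_{(h,h')\in\mathcal P}w^{\kappa_1}_{hh'}$ we also have

$$\langle\Phi(y),A\Phi(y)\rangle=\int_Ge(x)\,w(x^{-1}y)\,dx.\tag{B.2}$$

The mean $\mu=\mathbb E\Phi(X_1)$ has the components $|H_a|\,\varphi*R_hf$, $h\in H_a$. Lemma 11 gives $\|\Lambda\mu\|\le C\delta^s$, and thus

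$$\|A\mu\|\le C\sqrt J\,\delta^s,\qquad|\langle\mu,A\mu\rangle|\le C\sqrt J\,\delta^{2s}.\tag{B.3}$$

The covariance operator $\Sigma_\Phi$ of $\Phi(X_1)$ has norm at most $C$. Indeed, for $u\in\mathcal H$,

$$\mathbb E\langle\Phi(X_1),u\rangle^2\le\|f\|_\infty\int_G\Big(\sum_a\sum_{h\in H_a}(\varphi*u_a)(xh)\Big)^2dx\le m^2\|f\|_\infty\|u\|^2.$$

Put $\bar v=\sum_iv_i$ and $V_i=\Phi(X_i)-\mu$. Then $Y=\bar v\mu+U$, where $U=\sum_{i=0}^NU_i$ with $U_0=\sigma\xi$ and $U_i=v_iV_i$ for $i\ge1$. The $U_i$ are independent and centered. Their covariance operators $\Sigma_i$ sum to $\Sigma=\sigma^2I+\Sigma_\Phi$.

We first compute the mean. By (B.1) and (B.2),

$$\mathbb E\langle Y,AY\rangle=(\bar v^2-1)\langle\mu,A\mu\rangle+\iint e(x)\,w(z)\,f(xz)\,dz\,dx.$$

The first term is $O(\sqrt J)$ by (3) and (B.3). By Lemma 10, the second term differs from $\sum_{\mathcal P}c^{\kappa_1}_{hh'}\langle B_{hh'}f,e\rangle$ by at most $C$. Taking the supremum over $e$ and using (9) proves (10).

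For the variance we write

$$\langle U,AU\rangle=\sum_i\langle U_i,AU_i\rangle+2\sum_{i<j}\langle U_i,AU_j\rangle.$$

All these terms are uncorrelated. For $i\ne j$ the variance of $\langle U_i,AU_j\rangle$ is $\operatorname{tr}(A\Sigma_iA\Sigma_j)$. The variance of the Gaussian term $\langle U_0,AU_0\rangle$ is $2\operatorname{tr}(A\Sigma_0A\Sigma_0)$. Since $\operatorname{tr}(A\Sigma_iA\Sigma_i)\ge0$ for every $i$,

$$\operatorname{Var}\langle U,AU\rangle\le2\operatorname{tr}(A\Sigma A\Sigma)+\sum_{i\ge1}v_i^4\operatorname{Var}\langle V_1,AV_1\rangle.$$

By (B.1) the first term is at most $2(\sigma^2+C)^2J$. For the second term we use

$$\langle V_1,AV_1\rangle=\langle\Phi(X_1),A\Phi(X_1)\rangle-2\langle V_1,A\mu\rangle-\langle\mu,A\mu\rangle.$$

By (B.2), Young's inequality and (B.3), its standard deviation is at most $\|f\|_\infty^{1/2}\|w\|_1+C\sqrt J\le C\delta^{-1}$.

The only other random term in $\langle Y,AY\rangle$ is $2\bar v\langle A\mu,U\rangle$. By (3) and (B.3), its standard deviation is at most $2|\bar v|\,\|\Sigma\|^{1/2}\|A\mu\|\le C(1+\sigma)\sqrt J$. Adding the standard deviations proves (11). □

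For the next proof we recall the van Trees inequality [9]. Consider a dominated one-parameter family whose densities are absolutely continuous in $\theta$, with centered score and Fisher information $I(\theta)$. Let $\theta$ have an absolutely continuous prior density $\pi$ on a compact interval, vanishing at the endpoints. Then every estimator $\theta^*$ satisfies

$$\mathbb E(\theta^*-\theta)^2\ge\Big(\int I(\theta)\pi(\theta)\,d\theta+\int\frac{\pi'(\theta)^2}{\pi(\theta)}\,d\theta\Big)^{-1}.\tag{B.4}$$

**Proof of Lemma 5.** We follow the derivation of Pinsker's bound from (B.4), cf. [3], using only invisible functions. Fix $\varepsilon\in(0,\frac12)$ and put $L=L(M)$. Implied constants may depend on $\varepsilon$.

Let $(e_j)$ be the union of orthonormal bases of the invisible functions of degrees $\varepsilon L\le\ell<L$, and let $\ell_j$ be the degree of $e_j$. By Appendix A.1, degree $\ell$ occurs $4\ell^2/|\Gamma|+O(\ell)$ times.

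By smoothly truncating a normal density we obtain an even, smooth, compactly supported density with variance at most $1-\varepsilon$ and Fisher information at most $(1-2\varepsilon)^{-1}$. Let the $\zeta_j$ be independent with this density, and put

$$f_\theta=1+\sum_j\theta_je_j,\qquad\theta_j=\lambda_j\zeta_j,\qquad\lambda_j^2=\frac{(L/\ell_j)^s-1}M.$$

The prior is supported in a box on which $|\theta|^2=O(L^3/M)=O(\mathcal R_0(M))$. On this box, (A.1) gives

$$\|f_\theta-1\|_\infty^2=O(L^3|\theta|^2)=O(L^{3-2s})\to0.$$

Hence, for large $M$, every $f_\theta$ is an ODF to which the assumed information bound applies. By (6),

$$\mathbb E\|f_\theta\|_{2,s}^2\le(1-\varepsilon+o(1))\frac{4L^{2s+3}}{|\Gamma|M}\int_0^1t^{2s+2}(t^{-s}-1)\,dt=(1-\varepsilon+o(1))S^2.$$

Furthermore, $\|f_\theta\|_{2,s}^2$ is a sum of $O(L^3)$ independent terms, each of size $O(L^{-3})$. By Chebyshev's inequality, the prior probability that $f_\theta\notin\mathcal F$ tends to zero.

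Given an estimator $\mathcal E$, let $\theta^*$ be the projection of $(\langle\mathcal E(Y),e_j\rangle)_j$ onto the box. Then $|\theta^*-\theta|^2$ is bounded both by $\|\mathcal E(Y)-f_\theta\|_2^2$ and by $O(\mathcal R_0(M))$. Therefore

$$\sup_{f\in\mathcal F}\mathbb E\|\mathcal E(Y)-f\|_2^2\ge\mathbb E|\theta^*-\theta|^2-o(\mathcal R_0(M)),$$

where the expectation on the right includes the prior. We apply (B.4) to each coordinate, conditionally on the others, and obtain

$$\mathbb E|\theta^*-\theta|^2\ge(1-2\varepsilon)\sum_j\frac1{M+\lambda_j^{-2}}=(1-2\varepsilon+o(1))\frac{4L^3}{|\Gamma|M}\int_\varepsilon^1t^2(1-t^s)\,dt.$$

By (6) we have $\frac{4L^3}{|\Gamma|M}\int_0^1t^2(1-t^s)\,dt=\mathcal R_0(M)$. Letting $\varepsilon\to0$ completes the proof. □
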